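\documentclass[aps,prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}

\newcommand{\ext}{{\mathrm{ext}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\medskip}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Collective Chaos near the Asynchronous State for Identical
Integrate-and-Fire Oscillators with Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the mean-field equation for a single population of identical,
all-to-all coupled, excitatory leaky integrate-and-fire oscillators has chaotic
solutions. No delay, heterogeneity or facilitation is needed. For static or
depressing couplings, any ratio of synaptic rise to decay time, and every
sufficiently weak noise, the drive, coupling strength and decay time can be
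chosen so that an asynchronous state has a Shilnikov homoclinic orbit.
Horseshoes occur for an open set of these parameters. Strange attractors,
stable in the full infinite-dimensional phase space, occur for a subset of
positive length of a parameter arc. The chaos has small amplitude and unfolds
from a triple zero of the eigenvalue equation. For static couplings we locate
such zeros in closed form in the limit of weak noise.
\end{abstract}

\maketitle

It is well understood how a population of identical pulse-coupled oscillators
passes from asynchronous firing to a collective oscillation
\cite{AvV,vV,BH}. It is harder to decide whether the collective activity can be
chaotic. Simulations show chaotic or irregular activity when the model has a
second population \cite{OPT}, heterogeneous units \cite{LP}, a delay \cite{PM}
or short-term plasticity \cite{Pit}. Shilnikov chaos has also been found
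numerically in a rate model with depression and facilitation \cite{Cortes}.
Rigorous work on the mean-field equations has treated simpler behavior, such as
local stability \cite{CCR,CLS}, global relaxation under inhibition \cite{Bha}
and, for escape noise, Hopf bifurcation \cite{CTV}. Farkhooi and van Vreeswijk
\cite{FvV} gave a renewal description of noisy integrate-and-fire oscillators
with depressing couplings. They suggested adding facilitation in order to study
the chaos of the rate model in a spiking network.

In this letter we prove that their network is already chaotic without
facilitation, and even with static couplings. We know of no earlier proof of
chaos for this equation. The mechanism lies in the inter-event density. Fairly
regular firing gives the population response a phase lead, and this lead can
cancel the lag of the synapse up to second order in frequency. The eigenvalue
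equation then has a triple zero, and we show that all other modes decay. The
route from a triple zero to chaos is due to Arneodo, Coullet, Spiegel and
Tresser \cite{ACST}. It was made rigorous by Ib\'a\~nez and Rodr\'iguez
\cite{IR,BIR} and applied to two coupled chemical oscillators in \cite{DIR}.
Our contribution is to find this singularity in the spiking network, to control
the rest of the spectrum as the noise vanishes, and to deduce that the network
has chaotic attractors.

We use the network of \cite{FvV}, without delay and with time measured in units
of the membrane time constant. Between events, the voltage $x_i$ and the release
factor $p_i$ of oscillator $i$ obey
\[
dx_i=(\mu(t)-x_i)\,dt+\sqrt{2D}\,dB_i,\qquad
\dot p_i=\gamma(1-p_i),\qquad \gamma=1/\tau_D,
\]
with independent Brownian motions $B_i$. At $x_i=1$ the oscillator emits a pulse
of weight $p_i$, and $(x_i,p_i)$ is reset to $(0,(1-u)p_i)$. Here $0\le u\le1$,
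and $u=0$ gives static couplings. In the thermodynamic limit, let $\rho(x,t)$ be
the voltage density and $n(x,t)$ the same density weighted by $1-p$. Both vanish
at $x=1$. Writing $j(f)=-Df'(1)$ for the flux, we have on $x<1$
\begin{equation}
\begin{aligned}
&\partial_t\rho=D\partial_x^2\rho-\partial_x[(\mu-x)\rho]+r\,\delta_0,
&& r=j(\rho),\\
&\partial_t n=D\partial_x^2n-\partial_x[(\mu-x)n]-\gamma n
+[r-(1-u)J]\,\delta_0, && J=r-j(n),\\
&\tau_1\tau_2\ddot\mu+(\tau_1+\tau_2)\dot\mu+\mu=\mu_\ext+gJ .
\end{aligned}
\label{net}
\end{equation}
Here $r$ is the firing rate, $uJ$ is the release rate, and
$\tau_1\ge\tau_2>0$ are the synaptic decay and rise times. Integrating from the
last reset gives the renewal equations of \cite{FvV}, with a factor $u$ absorbed
into $g$. All our results concern Eqn.~(\ref{net}). An asynchronous state is a
stationary solution with $\int\rho=1$.

We call the network \textit{chaotic} in a set $\Pi$ of parameters if the
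following three statements hold, in the phase space specified below.
\begin{enumerate}
\item[(a)] At some point of $\Pi$, an asynchronous state has a homoclinic orbit
of Shilnikov type. Its three leading eigenvalues are $\lambda_u>0$ and
$-\delta\lambda_u\pm i\omega$, with $\omega\neq0$ and $1/2<\delta<1$.
\item[(b)] On a nonempty open subset of $\Pi$ there is a horseshoe, that is, a
compact invariant set on which a return map is conjugate to the full shift on
two symbols.
\item[(c)] On a subset of positive length of a smooth arc in $\Pi$ there is a
strange attractor $\Lambda$. This is a compact invariant set that is
asymptotically stable in the full phase space. It lies in a three-dimensional
locally invariant manifold with coordinates $(\mu,\dot\mu,\ddot\mu)$. Lebesgue
almost every point of this manifold near $\Lambda$ has a positive Lyapunov
exponent and is generic for a Sinai-Ruelle-Bowen (SRB) measure on $\Lambda$.
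\end{enumerate}
We also require $0\le n\le\rho$ on the homoclinic orbit, the horseshoe and the
attractor.

\stmt{Theorem 1}{Fix any $u\in[0,1]$, $\tau_D>0$ and ratio
$\tau_2/\tau_1\in(0,1]$. For every sufficiently small $D>0$, the network is
chaotic in the set of parameters $(\mu_\ext,g,\tau_1)$ with $g,\tau_1>0$.}

The case $u=0$, $\tau_1=\tau_2$ is the $\alpha$-function network of
\cite{AvV}, with noise. In the proof of Theorem 1 the firing rate tends to zero
with $D$, so depression is a small effect there. The second theorem gives chaos
at a prescribed limiting rate $1/T$ and says where to find it. Put
\[
m=\frac1{1-e^{-T}},\quad \beta=(1-u)e^{-\gamma T},\quad
\kappa=\frac{u\gamma}{e^{\gamma T}-1},\quad
J_0=\frac{1-e^{-\gamma T}}{T(1-\beta)},\quad E=e^{-\lambda T},
\]
and define $h_1,h_2,h_3$ by
\begin{equation}
H_0(\lambda)=\frac{J_0}{m}\,\frac{e^T-E}{1+\lambda}
\left[\frac{\lambda}{1-E}-\frac{\kappa}{1-\beta E}\right]
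=H_0(0)\,(1+h_1\lambda+h_2\lambda^2+h_3\lambda^3+\cdots).
\label{H0}
\end{equation}
We have $H_0(0)>0$ because $\kappa T<1-\beta$.

\stmt{Theorem 2}{Fix $u$, $\tau_D$ and $T>0$ such that $h_1>0$,
$0<4h_2<h_1^2$, $h_3<0$ and $d^2J_0/dm^2\ne0$. Let $\Pi$ be any neighborhood of
the point $(\mu_\ext,g,\tau_1,\tau_2)$ given by
\[
g=1/H_0(0),\qquad \mu_\ext=m-gJ_0,\qquad \tau_1+\tau_2=h_1,\qquad
\tau_1\tau_2=h_2 .
\]
For every sufficiently small $D>0$, the network is chaotic in $\Pi$.}

For static couplings these formulas become
\begin{equation}
g=\frac{(T/2)^2}{\sinh^2(T/2)},\qquad h_1=\frac T2\coth\frac T2-1,\qquad
h_2=\frac{T^2}{12}-h_1,\qquad h_3=-h_2 .
\end{equation}
Since $1<y\coth y<1+y^2/3$ for $y>0$, and $dJ_0/dm=1/g$, the only hypothesis
left to check is $4h_2<h_1^2$. It holds for instance at $T=2$, where
$\mu_\ext\approx0.794$, $g\approx0.724$, $\tau_1\approx0.221$ and
$\tau_2\approx0.092$. With a membrane time constant of 20 ms, this is
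self-sustained firing at 25 Hz, with a rise time of 1.8 ms and a decay time of
4.4 ms.

\medskip
To define the \textit{phase space}, fix a reference input $m$, which may now be
any real number. Put $a=m-x$ and $M=e^{-a^2/2D}$. On
$\mathcal H=L^2((-\infty,1),dx/M)$, the operator $\cL f=Df''-(af)'$ with
$f(1)=0$ is unitarily equivalent, up to sign and a constant, to a harmonic
oscillator on a half-line. It is self-adjoint and negative, has compact
resolvent, and $\partial_x$ maps its form domain $\mathcal V$ boundedly into
$\mathcal H$. The domain of $(-\cL)^{7/8}$ embeds locally in $H^{7/4}$, so $j$
is bounded on it.

For $U=(\rho,n)$ the source term in Eqn.~(\ref{net}) is $\cK j(U)\delta_0$,
where $\cK=\left(\begin{smallmatrix}1&0\\u&1-u\end{smallmatrix}\right)$. We
remove it by a change of variable. Take a smooth $\chi$ that vanishes on
$(-\infty,1/2]$ and equals one near $1$. Let $(Sf)(x)=(\chi f)(x+1)$ for $x<0$
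and $(Sf)(x)=0$ for $x>0$. Then $S$ is bounded on $\mathcal H$ and on
$\mathcal V$, and $S^2=0$. For $f$ in the domain of $\cL$,
\[
\cL Sf=S\cL f+j(f)\delta_0+\mathcal Bf
\]
in the sense of distributions, where $\mathcal B:\mathcal V\to\mathcal H$ is
bounded. The invertible substitution $U=(1-\cK S)W$ therefore cancels the source
and gives
\[
\partial_tW=\cL W+\mathcal B_0W+(\mu-m)\mathcal B_1W,\qquad j(W)=j(U),
\]
with $\mathcal B_0,\mathcal B_1:\mathcal V^2\to\mathcal H^2$ bounded. Our phase
space consists of the triples $(W,\mu,\dot\mu)$ with $W$ in the domain of
$(-\cL)^{7/8}$ and with the conserved mass $\int\rho$ equal to one. On it
Eqn.~(\ref{net}) is a semilinear parabolic equation in the sense of
\cite{Henry}. Its linear part is sectorial with compact resolvent, and its
nonlinearity is bilinear.

\medskip
The \textit{inter-event density} at constant input $m$ is expressed through the
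functions
\[
\phi_\lambda(x)=\frac1{\Gamma(\lambda)}\int_0^\infty
t^{\lambda-1}e^{-at-Dt^2/2}\,dt,\qquad \re\lambda>0 .
\]
Differentiation and integration by parts give
\begin{equation}
\phi_\lambda'=\lambda\phi_{\lambda+1},\qquad
\phi_\lambda=a\phi_{\lambda+1}+D(\lambda+1)\phi_{\lambda+2},\qquad
D\phi_\lambda''+a\phi_\lambda'=\lambda\phi_\lambda .
\label{rec}
\end{equation}
Thus $\phi_\lambda$ extends to an entire function of $\lambda$, with $\phi_0=1$
and $\phi_\lambda\sim|x|^{-\lambda}$ as $x\to-\infty$. The Laplace transform of
the inter-event density is $P(\lambda)=\phi_\lambda(0)/\phi_\lambda(1)$
\cite{DS}.

Let $\re\lambda\ge0$ and $\lambda\ne0$. The last identity in Eqn.~(\ref{rec})
reads $D(M\phi_\lambda')'=\lambda M\phi_\lambda$, so
\begin{equation}
DM\phi_\lambda'\overline{\phi_\lambda}\,(x)=\int_{-\infty}^x
M\left(D|\phi_\lambda'|^2+\lambda|\phi_\lambda|^2\right).
\label{energy}
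\end{equation}
The right side has positive real part. Hence $\phi_\lambda$ has no zeros,
$w_\lambda=\phi_\lambda'/\phi_\lambda$ has positive real part, and
$|\phi_\lambda|$ increases with $x$. We also have
$DM\phi_\lambda'=\lambda\int_{-\infty}^xM\phi_\lambda$, and letting
$\lambda\to0$ gives $DM\phi_1=\int_{-\infty}^xM$. It follows that
\begin{equation}
\re w_\lambda>0,\qquad |w_\lambda|\le|\lambda|\phi_1,\qquad
|P(\lambda)|=e^{-\int_0^1\re w_\lambda}<1,\qquad
|P(\lambda+\gamma)|\le P(\gamma).
\label{basic}
\end{equation}

\medskip
We find the \textit{asynchronous state} by testing Eqn.~(\ref{net}) against these
functions. If $f$ vanishes at threshold and has a source $k\delta_0$, then
\begin{equation}
\int\phi_\lambda\,(\cL f+k\delta_0)
=\lambda\int\phi_\lambda f-j(f)\phi_\lambda(1)+k\phi_\lambda(0).
\label{test}
\end{equation}
First, the equation for $U$ with $\mu\equiv m$ has no eigenvalue with
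$\re\lambda\ge0$ on the subspace $\int\rho=0$. Indeed, for an eigenvector with
$\lambda\ne0$, Eqn.~(\ref{test}) gives $j(\rho)(1-P(\lambda))=0$. For a
stationary $\rho$, differentiating Eqn.~(\ref{test}) at $\lambda=0$ gives
$\int\rho=j(\rho)\int_0^1\phi_1$. In both cases $j(\rho)=0$. Then $\rho$ solves
a homogeneous second-order equation with zero Cauchy data, so $\rho=0$. Next
$j(n)[1-(1-u)P(\lambda+\gamma)]=0$, so $n=0$ too.

There is thus a unique stationary $U_m$ of mass one, and it is smooth in $m$.
Testing $n$ against $\phi_\gamma$ gives $r-J=KP(\gamma)$, where $K=r-(1-u)J$.
Therefore
\begin{equation}
\frac1r=\int_0^1\phi_1,\qquad
J=F(m)\equiv\frac{r\,(1-P(\gamma))}{1-(1-u)P(\gamma)},\qquad
K=\frac{ur}{1-(1-u)P(\gamma)} .
\label{stat}
\end{equation}
The asynchronous states correspond to the solutions of $m=\mu_\ext+gF(m)$.

\medskip
Their \textit{stability} depends on the response to an input
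$m+\epsilon e^{\lambda t}$. Let $\epsilon r_1e^{\lambda t}$ and
$\epsilon H(\lambda)e^{\lambda t}$ be the first-order changes of $r$ and $J$. By
the preceding argument, $H$ is holomorphic near the closed right half-plane and
$H(0)=F'(m)$. Let a tilde denote evaluation at $\lambda+\gamma$. Test the
linearized equations against $\phi=\phi_\lambda$ and $\tilde\phi$, and the
stationary equations against $\phi'$ and $\tilde\phi'$. This gives
\begin{align*}
r_1[\phi(1)-\phi(0)]&=\int\phi'\rho_m=\frac{r[\phi'(1)-\phi'(0)]}{1+\lambda},\\
(r_1-H)\tilde\phi(1)-[r_1-(1-u)H]\tilde\phi(0)&=\int\tilde\phi'n_m
=\frac{K[P(\gamma)\tilde\phi'(1)-\tilde\phi'(0)]}{1+\lambda}.
\end{align*}
The first line is the known rate response \cite{BH,LSG}. Solving for $H$,
\begin{equation}
H(\lambda)=\frac{r(1-\tilde P)\dfrac{w(1)-Pw(0)}{1-P}
-K\left[P(\gamma)\tilde w(1)-\tilde P\tilde w(0)\right]}
{(1+\lambda)\,[1-(1-u)\tilde P]} .
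\label{H}
\end{equation}
Without the term $gJ$, the linearization of Eqn.~(\ref{net}) is block triangular
and has no spectrum in $\re\lambda\ge0$. That term is a relatively bounded
perturbation of rank one. By the Weinstein-Aronszajn formula
\cite[Sec.~IV.6]{Kato}, the eigenvalues near the closed right half-plane are the
zeros of
\begin{equation}
\Delta(\lambda)=(1+\lambda\tau_1)(1+\lambda\tau_2)-gH(\lambda),
\label{eigen}
\end{equation}
and their algebraic multiplicities are the orders of these zeros. An eigenvector
is determined by its $\mu$ component, so each eigenspace is one-dimensional.

\medskip
We now show that a \textit{triple zero} of $\Delta$ produces chaos. At fixed
$D$, $u$ and $\tau_D$, write
\[
H(\lambda)/H(0)=1+k_1(m)\lambda+k_2(m)\lambda^2+\cdots .
\]
Suppose that $H(0)>0$, $k_1>0$ and $0<4k_2\le k_1^2$. Then there are
$g,\tau_1,\tau_2>0$ and $\mu_\ext$ with
\begin{equation}
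g=1/H(0),\qquad \tau_1+\tau_2=k_1,\qquad \tau_1\tau_2=k_2,\qquad
\mu_\ext=m-gF(m),
\label{tune}
\end{equation}
and for these values $\Delta=O(\lambda^3)$. We call $m$ a \textit{triple point}
if in addition $F''(m)\ne0$, the zero at the origin has order exactly three, and
$\Delta$ has no other zero in $\re\lambda\ge0$.

\stmt{Proposition 3}{Let $m$ be a triple point. (i) If $4k_2<k_1^2$, the network
is chaotic in every neighborhood of the parameters (\ref{tune}). (ii) If
$(k_2/k_1^2)'(m)\ne0$, the network is chaotic in every neighborhood of these
parameters within the set where $\tau_2/\tau_1$ is held fixed.}

The proof uses the following fact about the three-dimensional system
\begin{equation}
11v'''+\nu v''+76v'+60(v^2-c^2)=0 .
\label{mich}
\end{equation}
It is proved in the supplementary material.

\stmt{Proposition 4}{There are a ball in $\mathbb R^3$ and a compact segment in
the $(c,\nu)$ plane with the following property. Let a family of vector fields
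be sufficiently $C^4$ close to Eqn.~(\ref{mich}) on their product. Then some
member has a homoclinic orbit as in (a). Moreover, for a set of parameters of
positive length there is an asymptotically stable compact invariant set, near
which almost every point has a positive Lyapunov exponent and is generic for an
SRB measure.}

\textit{Proof of Proposition 3.} By the center manifold theorem
\cite[Ch.~6]{Henry}, Eqn.~(\ref{net}) has a three-dimensional locally invariant
manifold near the triple point. It has any prescribed finite smoothness, jointly
with the parameters, and contains all nearby equilibria. The remaining spectrum
lies in $\re\lambda<0$, so the manifold attracts exponentially. Consequently a
nearby compact invariant set that is asymptotically stable within the manifold
is asymptotically stable in the phase space.

At the triple point the linear part on the manifold is a single Jordan block,
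and $\mu$ does not vanish on its kernel. Hence $(\mu,\dot\mu,\ddot\mu)$ are local
coordinates. We vary $(m,g,\tau_1,\tau_2)$ and set $\mu_\ext=m-gF(m)$, so that
$m$ remains an asynchronous state. Then $\xi=\mu-m$ satisfies
\begin{equation}
\dddot\xi+c_2\ddot\xi+c_1\dot\xi+c_0\xi=\alpha\xi^2+R(\xi,\dot\xi,\ddot\xi),
\label{red}
\end{equation}
where $R$ vanishes to second order and has no $\xi^2$ term. The roots of
$\lambda^3+c_2\lambda^2+c_1\lambda+c_0$ are the three small zeros of $\Delta$.
Thus $\Delta$ equals this cubic times a nonvanishing analytic factor.

The coefficients $c_0,c_1,c_2$ can be varied independently. It suffices to check
this for the first three Taylor coefficients of $\Delta$, which are
\[
1-G,\qquad \tau_1+\tau_2-Gk_1,\qquad \tau_1\tau_2-Gk_2,\qquad
\text{where }G=gH(0).
\]
In case (i) their Jacobian with respect to $(G,\tau_1,\tau_2)$ is
$\pm(\tau_1-\tau_2)\ne0$. In case (ii) their Jacobian with respect to
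$(m,G,\tau_1+\tau_2)$ is $\pm k_1^2(k_2/k_1^2)'\ne0$.

Next, $\alpha\ne0$ at the triple point. Since $\Delta(0)=1-gF'(m)$ and
$F''\ne0$, for small $c_0\ne0$ there is a second asynchronous state at
$\xi\sim2\Delta(0)/(gF'')$. This $\xi$ is comparable to $c_0$.
Eqn.~(\ref{red}) gives $c_0=\alpha\xi+O(\xi^2)$, which proves the claim.

Now set
\[
c_0=-\frac{120}{11}c\,\epsilon^3,\qquad c_1=\frac{76}{11}\epsilon^2,\qquad
c_2=\frac{\nu}{11}\epsilon,\qquad
\xi(t)=-\frac{60\,\epsilon^3}{11\alpha}\,[v(\epsilon t)+c].
\]
Eqn.~(\ref{red}) becomes Eqn.~(\ref{mich}), up to an error that is $O(\epsilon)$
in $C^4$ on compact sets of variables and parameters. For small $\epsilon$,
Proposition 4 gives (a) and (c). By Shilnikov's theorem \cite{Shil}, every
neighborhood of a saddle-focus homoclinic loop with $\delta<1$ contains a
hyperbolic horseshoe. Hyperbolic sets persist under perturbation, which gives
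(b).

Finally, consider a solution that stays near the triple point for all real $t$,
and regard its $\mu(t)$ as a given input. The linear equation for $U$ is the
forward equation of a single oscillator, so it preserves $0\le n\le\rho$. On
differences of mass zero it is a small perturbation of an exponentially stable
equation, and hence is exponentially stable. Our solution is therefore the limit
of solutions started at times $t_0\to-\infty$ from one fixed datum with
$0\le n\le\rho$. It inherits these inequalities. \done

It remains to find triple points. We begin with \textit{regular firing}, where
$m>1$ is fixed and $D\to0$. The limit is singular, because without noise
infinitely many eigenvalues accumulate toward the imaginary axis. We therefore
treat bounded and large $\lambda$ separately. Implied constants do not depend on
$D$ or $\lambda$.

\textit{Proof of Theorem 2.} Eqn.~(\ref{rec}) gives
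$w_\lambda=\lambda/(a+Dw_{\lambda+1})$. On $[0,1]$ we have $a\ge m-1>0$, so for
$\re\lambda>-1$ Eqn.~(\ref{basic}) implies
\begin{equation}
\frac{|\lambda|}{a+D|\lambda+1|/a}\le|w_\lambda|\le\frac{|\lambda|}a,\qquad
\left|w_\lambda-\frac\lambda a\right|\le\frac{D|\lambda||\lambda+1|}{a^3}.
\label{wb}
\end{equation}
Since $\int_0^1dx/a=T$, we get $P\to E$, $r\to1/T$ and $F\to J_0$. Substitution
in Eqn.~(\ref{H}) gives $(1-P)H\to(1-E)H_0$, locally uniformly in
$\re\lambda>-\min(1,\gamma)$. The first derivatives in $m$ converge as well,
because $\partial_mw_\lambda=w_\lambda^2-w_\lambda w_{\lambda+1}$. Thus
$k_1\to h_1$, $k_2\to h_2$ and $F''\to d^2J_0/dm^2$. The parameters
(\ref{tune}) converge to the point in the theorem, and we use them from now on.

The limit of $\Delta$ is $\Delta_0=1+h_1\lambda+h_2\lambda^2-H_0/H_0(0)$. To
locate its zeros, put $\omega_k=2\pi k/T$ and use the expansions
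\[
\lambda\frac{e^T-E}{1-E}=\frac{e^T+1}2\lambda+\frac{e^T-1}T
\Big(1+\sum_{k\ge1}\frac{2\lambda^2}{\lambda^2+\omega_k^2}\Big),\qquad
\frac{e^T-E}{1-\beta E}=e^T+(\beta e^T-1)\sum_{k\ge1}\beta^{k-1}E^k .
\]
The terms of degree below three cancel in $(1+\lambda)\Delta_0$. With
$C=J_0/(mH_0(0))>0$, what remains is
\begin{equation}
\frac{(1+\lambda)\Delta_0}{\lambda^3}=h_2+\frac{2C(e^T-1)}T
\sum_{k\ge1}\frac{\lambda}{\omega_k^2(\lambda^2+\omega_k^2)}
+C\kappa(1-\beta e^T)\sum_{k\ge1}\beta^{k-1}I_{kT}(\lambda),
\label{pos}
\end{equation}
where $I_t(\lambda)=\frac12\int_0^t(t-s)^2e^{-\lambda s}ds$.

Let $\re\lambda\ge0$. Each term of the first sum has nonnegative real part. The
function $I_t$ is bounded in modulus by $I_t(0)$, and
$\re I_t(i\omega)=(\omega t-\sin\omega t)/\omega^3\ge0$. The minimum principle
gives $0\le\re I_t(\lambda)\le I_t(0)$. So the real part of Eqn.~(\ref{pos}) is
at least $h_2$ if $\beta e^T\le1$. If $\beta e^T>1$, it is at least its value
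$-h_3$ at the origin. Both numbers are positive. Since $\Delta_0$ has simple
poles at $\pm i\omega_k$, the function $(1-E)\Delta_0$ has a zero of order four
at the origin and no other zero in $\re\lambda\ge0$. By construction
$(1-P)\Delta$ also has four zeros at the origin. By Hurwitz's theorem, it has no
further zeros in any fixed closed half-disc once $D$ is small.

Suppose now that $\Delta(\lambda)=0$ with $\re\lambda\ge0$ and $\ell=|\lambda|$
large. By Eqns.~(\ref{H}) and (\ref{wb}),
\begin{equation}
k_2\lambda^3(1-P)\,[1+O(1/\ell)]=grZ\,[w(1)-Pw(0)],\qquad
Z=\frac{1-\tilde P}{1-(1-u)\tilde P}=O(1).
\label{high}
\end{equation}
Hence $1-P=O(\ell^{-2})$, and so $\int_0^1\re w=O(\ell^{-2})$. The real part of
the Riccati equation $D(w'+w^2)+aw=\lambda$ is
\[
\re\lambda+D|w|^2=D\re w'+(a+2D\re w)\re w .
\]
Multiply by $x(1-x)$, integrate by parts over $[0,1]$, and use $\re w>0$ and
Eqn.~(\ref{wb}). This yields
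\[
\re\lambda+\frac{D\ell^2}{(1+D\ell)^2}\lesssim\frac{1+D\ell}{\ell^2}.
\]
If $D\ell\ge1$, this says $\ell\lesssim D^2$, which is false. So $D\ell<1$, and
then $\re\lambda+D\ell^2=O(\ell^{-2})$.

Eqn.~(\ref{wb}) now gives $w=\lambda/a+o(1)$ and
$\tilde w=(\lambda+\gamma)/a+o(1)$ as $\ell\to\infty$, uniformly in small $D$.
Hence $\tilde P=e^{-\gamma T}+o(1)$ and $Z=TJ_0+o(1)$. Also
$\lambda^2=-\ell^2(1+o(1))$, so Eqn.~(\ref{high}) becomes
\[
\ell^2(1-P)=-\frac{grTJ_0}{k_2\,m(m-1)}+o(1).
\]
This forces $\re P>1$, contrary to Eqn.~(\ref{basic}). The zeros in
$\re\lambda\ge0$ are therefore bounded uniformly in $D$. So $m$ is a triple
point for small $D$, and Proposition 3(i) applies. \done

To reach all synaptic parameters we use \textit{noise-driven firing} just below
threshold. An oscillator then takes a time of about $T=\frac12\ln(1/D)$ to
approach threshold, and waits there for a nearly exponential time. The mean
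$\theta T$ of this waiting time provides the extra freedom that we need.

\textit{Proof of Theorem 1.} With this $T$, write
$\phi_\nu(x)=e^{\nu T}\Psi_\nu((x-m)/\sqrt D)$. The function $\Psi_\nu$ does not
depend on $D$ or $m$, and $\Psi_\nu'=\nu\Psi_{\nu+1}$. Laplace's method gives
\begin{equation}
\Psi_\nu(y)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{yt-t^2/2}dt
\sim\frac{\sqrt{2\pi}}{\Gamma(\nu)}\,y^{\nu-1}e^{y^2/2}
\label{lap}
\end{equation}
as $\re y\to\infty$ with $\im y$ bounded, locally uniformly in $\re\nu>0$.
Define $b$ by $\int_0^b\Psi_1=T$, so that $\sqrt{2\pi}\,e^{b^2/2}\sim bT$. Put
\[
y_1=b+\frac{\ln\theta}b,\qquad m=1-\sqrt D\,y_1,\qquad \lambda=\frac zT .
\]

The following limits, as $D\to0$, are locally uniform for complex $z$ and
complex $\theta$ with $\re\theta>0$. Since $b^\lambda\to1$, Eqn.~(\ref{lap})
gives
\[
\Psi_\lambda(y_1)=\Psi_\lambda(0)+\lambda\int_0^{y_1}\Psi_{\lambda+1}
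\to1+\theta z,\qquad \Psi_{\lambda+1}(y_1)\sim\theta bT .
\]
At the reset, $\phi_\nu(0)\to1$ locally uniformly in $\nu$, by dominated
convergence and Eqn.~(\ref{rec}). Hence $P\to e^{-z}/(1+\theta z)$ and
$rT\to1/(1+\theta)$. In the same way $P(\gamma)$ and $\tilde P$ are
$O(e^{-\gamma T})$, while $\tilde w(1)=O(be^T)$, $\tilde w(0)=O(1)$ and
$K=O(1/T)$. Away from the poles of the limit, Eqn.~(\ref{H}) gives
\begin{equation}
\frac{T}{be^T}\,H(z/T)\to\frac{\theta}{1+\theta}\,
\frac{z}{1+\theta z-e^{-z}} .
\label{dead}
\end{equation}
By Cauchy's estimates all derivatives converge too. In particular,
\[
Tk_1\to s=\frac1{2(1+\theta)},\qquad
T^2k_2\to q=\frac{1-2\theta}{12(1+\theta)^2},\qquad
\frac{k_2}{k_1^2}\to\frac{1-2\theta}3 .
\]

The prescribed ratio fixes $\tau_1\tau_2/(\tau_1+\tau_2)^2\in(0,1/4]$. The limit
of $k_2/k_1^2$ takes this value at one $\theta\in[1/8,1/2)$, with nonzero
derivative. For small $D$ we can therefore choose a real $m$ at which
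$k_2/k_1^2$ takes this value exactly and has nonzero derivative. The rescaled
$F'=H(0)$ converges to $\theta/(1+\theta)^2$, whose derivative is nonzero for
$\theta<1$. So $F''(m)\ne0$. We now impose Eqn.~(\ref{tune}).

For real $\theta>0$, the function $1+\theta z-e^{-z}$ has a simple zero at the
origin and no other zero in $\re z\ge0$. The limit of $\Delta(z/T)$ is
$(A-e^{-z}B)/(1+\theta z-e^{-z})$, where
\[
B=1+sz+qz^2,\qquad A=(1+\theta z)B-(1+\theta)z .
\]
A direct expansion gives, for real $y$,
\[
|A(iy)|^2-|B(iy)|^2=2\eta y^4+\theta^2q^2y^6,\qquad
2\eta=\theta^2s^2+2\theta q>0 .
\]
So $A-e^{-z}B$ has no nonzero imaginary root. It is $O(z^4)$ by construction,
and hence equals $\eta z^4+O(z^5)$.

The cubic $A$ has a negative root, so it has at most two roots in $\re z>0$. By
Rouch\'e's theorem, the same bound holds for $A-(1-\epsilon)e^{-z}B$ when
$0<\epsilon<1$. For small $\epsilon$, two such roots lie near
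$(\epsilon/\eta)^{1/4}e^{\pm i\pi/4}$. A root of $A-e^{-z}B$ in $\re z>0$ would
persist and give a third, so there is none. By Hurwitz's theorem, in any fixed
closed half-disc $\Delta(z/T)$ has exactly three zeros for small $D$, all at the
origin.

To exclude large $z$, suppose that $\re z\ge0$ and $|P|\ge1/2$. Then
$|\phi_\lambda|$ varies by a factor of at most two on $[0,1]$. On $[m,1]$ we
have $\int_0^xM\asymp\sqrt D$ and $M\phi_1\asymp D^{-1/2}$. Taking first the
modulus and then the real part of Eqn.~(\ref{energy}), we find for $x\in[m,1]$
\[
|w(x)|\gtrsim|\lambda|\phi_1(x),\qquad
\re w(x)\ge\frac1{4M(x)}\int_m^xM|w|^2
\gtrsim|\lambda|^2\phi_1(x)\int_m^x\phi_1 .
\]
Since $\int_m^1\phi_1\sim\theta T$, this gives
$\ln2\ge\int_m^1\re w\gtrsim|z|^2$. Hence $|P|<1/2$ outside a fixed half-disc.
There Eqns.~(\ref{basic}) and (\ref{H}), with $\phi_1(1)=O(bTe^T)$, give
$|H(z/T)/H(0)|\lesssim|z|$. The quadratic part of $\Delta$ grows like $q|z|^2$,
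so $\Delta$ has no large zeros in $\re z\ge0$. Thus $m$ is a triple point, and
Proposition 3(ii) applies. \done

We have shown that a single population of identical excitatory oscillators with
weak noise can be collectively chaotic. The corresponding rate model cannot.
Replace the first two lines of Eqn.~(\ref{net}) by $J=pf(\mu)$ and
$\dot p=\gamma(1-p)-upf(\mu)$, with any smooth nondecreasing $f\ge0$. For $g>0$
and $p>0$, this three-dimensional system is competitive in the variables
$(\mu,-\mu-\tau_2\dot\mu,p)$. A compact limit set of such a system that contains
no equilibrium is a periodic orbit \cite{Smith}, so there are no horseshoes. The
chaos found here therefore depends on the inter-event statistics that the
renewal approach retains.

Our argument is local. It gives chaos of small amplitude, with no estimate of
the width of the parameter windows or of the admissible noise level. It does not
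treat finite networks or facilitation, and it does not decide the type of the
Hopf bifurcation at the parameters simulated in \cite{FvV}. Proposition 3,
however, holds at any noise level, and its hypotheses involve only the explicit
functions $F$ and $H$.

\bigskip
\begin{center}\textbf{Supplementary material: proof of Proposition 4}\end{center}

The notation here is independent of the main text. Shilnikov orbits near
Eqn.~(\ref{mich}) were obtained in \cite{IR,BIR}. Strange attractors near such
orbits, and the rescaling used below, are also familiar \cite{MV,Hom}. We give
the argument because we need a dissipative orbit in this particular family, and
we cannot assume that it unfolds generically. We use three published results.

(F1) For $\nu=0$, Eqn.~(\ref{mich}) is a rescaling of the Michelson system. Let
$O_\pm$ be the equilibria $v=\pm c$. At $c=2$, the eigenvalues at $O_-$ are $2$
and $-1\pm i\sqrt{109/11}$, and those at $O_+$ are their negatives. The solution
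$v=11\tanh^3t-9\tanh t$ runs from $O_-$ to $O_+$ \cite{KT}. At the same
parameter, the surfaces $W^u(O_+)$ and $W^s(O_-)$ intersect topologically
transversally along an orbit (\cite{IR}; see also \cite[Sec.~5]{BIR}).

(F2) A smooth family of hyperbolic equilibria with no resonance of order at most
$N$ can be linearized by a change of coordinates that is $C^{10}$ jointly in the
variables and the parameter. The order $N$ can be chosen locally uniformly in
the eigenvalues \cite{Ste,Tak}.

(F3) Let $G_a$, $3/2\le a\le2$, be a $C^3$ family of embeddings of $[-2,2]^2$
into the plane. Suppose that its $C^3$ distance in $(X,Y,a)$ from
$(1-aX^2+Y,0)$ is at most $Kb$, and that $b/K\le|\det DG_a|\le Kb$. If $b$ is
small enough given $K$, then for a set of $a$ of positive measure $G_a$ maps a
rectangle into its interior. Almost every point of that rectangle has a positive
Lyapunov exponent and is generic for an ergodic SRB measure. This is the
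H\'enon-like case of the theory of Wang and Young \cite{WY}, which builds on
\cite{BC,MV}.

\medskip
We first show that the explicit connection \textit{splits}. Near $O_+$ choose
coordinates $(w,z)\in\mathbb C\times\mathbb R$, analytic also in $(c,\nu)$, in
which the local stable and unstable manifolds are $w=0$ and $z=0$. Let
$d(c,\nu)$ be the value of $w$ where the continued branch of $W^u(O_-)$ meets a
section $z=z_0$. This function is analytic near $(2,0)$ and vanishes there.

Suppose that $d\equiv0$. Then for $\nu=0$ the connection persists as $v(t;c)$.
By the symmetry $v(t)\mapsto-v(-t)$ we may take it to be odd in $t$. At $c=2$,
the odd function $y=\partial_cv$ solves
\[
\mathcal My\equiv11y'''+76y'+120vy=240 .
\]
For large $t$, $v$ is analytic in $(e^{-\lambda(c)t},c)$, where
$11\lambda^3+76\lambda=120c$. Put $k=\lambda'(2)/2\ne0$. Then
$y_0=y-k(3v+tv')$, as a function of $q=\tanh t$, is odd and holomorphic near
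$[-1,1]$. It satisfies
\[
\mathcal My_0=240-1440k+152k\,v',\qquad v'=-33q^4+42q^2-9 .
\]
In the variable $q$, the only finite singular points of $\mathcal M$ are $\pm1$,
and infinity is a regular singular point. So $y_0$ is entire with polynomial
growth, and hence is an odd polynomial. The leading term of $\mathcal Mq^j$ is
$11[120-j(j+1)(j+2)]q^{j+3}$, which is nonzero for odd $j$. Thus $y_0$ is a
multiple of $q$. But $\mathcal Mq=1254q^4-1068q^2+54$, and $(1254,-1068)$ is not
proportional to $(-33,42)$. Therefore $d\not\equiv0$.

\medskip
Next we find a \textit{dissipative homoclinic orbit}. Choose a ray from $(2,0)$
into $\nu>0$, with parameter $s$, on which $d\not\equiv0$. Then
$d=s^j(d_0+O(s))$ with $j\ge1$ and $d_0\ne0$. In a small box around $O_+$, the
time derivatives of $\ln|w|$, $\arg w$ and $-\ln|z|$ lie between positive
constants. As $s\downarrow0$, the branch of $W^u(O_-)$ enters the box with
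converging $\arg w$ and spends an increasingly long time inside. Its exit point
therefore approaches the circle in which $W^u(O_+)$ leaves the box, and winds
around it infinitely often.

By (F1), an analytic local defining function of $W^s(O_-)$ takes opposite signs
at the ends of a short arc of this circle. Evaluated at the exit point, it is
analytic in $s$ and changes sign on each of a sequence of intervals tending to
zero. So it has a zero $s_0$ of odd order $k$, with $s_0>0$ as small as we wish.

At $s_0$ there is a homoclinic orbit to $O_-$. Write the eigenvalues there as
$\lambda$ and $\lambda(-\delta\pm i\Omega)$. Their sum is $-\nu/11<0$, so
$\delta>1/2$, and $\delta\to1/2$ as $s_0\to0$. A resonance of order at most $N$
would make $2\delta$ a fraction with denominator at most $N$. For small $s_0$ we
thus have $1/2<\delta<2/3$, and (F2) applies. Shift $s$ so that $s_0=0$.

\medskip
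Finally we rescale the \textit{return map}. Take linearizing coordinates $(w,z)$
near $O_-$, and the section $w=e^{i\theta}$. Normalize them so that $W^u(O_-)$
leaves through $z=1$ and returns at $\theta=0$. With
$\alpha(s)=\delta-i\Omega$, the return map for small $z>0$ is
\[
\bar\theta=A(z^\alpha e^{i\theta},s),\qquad
\bar z=s^kf(s)+B(z^\alpha e^{i\theta},s).
\]
Here $f$ is $C^9$, $f(0)\ne0$, and $(A,B)(\cdot,s)$ is a $C^{10}$ local
diffeomorphism fixing the origin. Write $B(w,0)=\re(B_0w)+O(|w|^2)$ and
$\alpha_0=\alpha(0)=\delta_0-i\Omega_0$. Choose $z_n\downarrow0$ such that
$B_*=B_0z_n^{-i\Omega_0}$ does not depend on $n$ and $\re(B_*\alpha_0)=0$. Put
\[
\eta=z_n^{\delta_0},\qquad L=\eta/z_n,\qquad z=z_n\zeta,\qquad
s=\eta^{1/k}\sigma .
\]
The map becomes $\bar\theta=\eta A_n$, $\bar\zeta=LB_n$. Since
$\eta^{1/k}\ln z_n\to0$, on compact sets with $\zeta>0$ we have the $C^9$ limits
\[
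A_n\to A_\infty=\re(A_*\zeta^{\alpha_0}e^{i\theta}),\qquad
B_n\to B_\infty=f(0)\sigma^k+\re(B_*\zeta^{\alpha_0}e^{i\theta}),
\]
for a constant $A_*$. The Jacobian of $(A_\infty,B_\infty)$ in $(\theta,\zeta)$
is nonzero.

At $(\theta,\zeta)=(0,1)$ we have $\partial_\zeta B_\infty=0$, and hence
$\partial_\theta B_\infty\ne0$. Because $\Omega_0\ne0$, both
$\partial_\zeta^2B_\infty=\re(B_*\alpha_0^2)$ and $\re B_*$ are nonzero. As $k$
is odd, $B_\infty(0,1,\sigma)$ has a simple zero $\sigma_*\ne0$. For $\sigma$
near $\sigma_*$ and large $n$, the implicit function theorem gives
$(\theta_n,\zeta_n)$ near $(0,1)$ with $\theta_n=\eta A_n$ and
$\partial_\zeta B_n=0$. Evaluate $b_0=B_n-\zeta_n/L$, $b_1=\partial_\theta B_n$
and $b_2=\frac12\partial_\zeta^2B_n$ at this point, and set
\[
a=-L^2b_0b_2,\qquad \zeta=\zeta_n-\frac{aX}{Lb_2},\qquad
\theta=\theta_n-\frac{aY}{L^2b_1b_2}.
\]
The function $b_0(\sigma)$ has a simple zero near $\sigma_*$. So $a\in[3/2,2]$
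can serve as the parameter, and the first three derivatives of $\sigma$ with
respect to $a$ are $O(L^{-2})$. Taylor's formula gives, in $C^3$ with respect to
$(X,Y,a)$,
\[
\bar X=1-aX^2+Y+O(1/L),\qquad \bar Y=O(\eta L).
\]
The Jacobian is comparable to $b=\eta L=z_n^{2\delta_0-1}$, which tends to zero.
Moreover $1/L=z_n^{1-\delta_0}\le b$, because $\delta_0<2/3$. So the hypotheses
of (F3) hold with $K$ independent of $n$.

Take a short segment of the ray around $s=0$ and a ball containing the orbits
used above. Fix $n$ so large that the interval of $a$ lies in this segment and
(F3) applies with constant $2K$. For this $n$, the return map follows orbit
pieces of bounded length between transversal sections. Its $C^3$ norm therefore
changes little under a $C^4$-small perturbation of the family, and (F3) still
applies. Suspending the maximal invariant set of the trapping rectangle gives
the attractor. The Lyapunov exponents and SRB measures pass to the flow because
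the return times are bounded above and below. The sign change of $s^kf(s)$ also
persists, which gives the homoclinic orbit. \done

\end{document}
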